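# A dimension-free approximation scheme for selecting Lagrangian cuts of bounded slope in multistage stochastic mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The lower bound reached by stochastic dual dynamic integer programming (SDDiP) depends on which cuts are selected. We give one method that approximately matches every selection of cuts with bounded slopes. Consider $T$ stages, finite stagewise independent uncertainty, and states and state copies in sets of Euclidean diameter at most $D$. Let $v_{K,L}$ be the best bound that any strategy, even a clairvoyant one, can derive with $K$ linear cuts per node whose slopes have Euclidean norm at most $L$. Our randomized method reaches $v_{K,L}$ up to an expected error of $\varepsilon LD$ per stage within $T\varepsilon^{-O(1)}K^{O(1/\varepsilon^2)}$ iterations, whatever the state dimension. It is a single-cut method that uses ordinary Lagrangian cuts from an adaptively restricted dual space. The order $1/\varepsilon^2$ of the exponent is optimal for single-cut methods. We also obtain an approximate primal characterization of the bounds attainable with a given number of cuts. In contrast, deterministic rules that see only the subproblem and the current incumbent can need exponentially many iterations to approach the bound of one cut.

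## 1 Introduction

This paper concerns cut selection in decomposition methods for multistage stochastic mixed-integer linear programs (MS-MILPs). We ask whether an algorithm can do nearly as well as the best possible selection of cuts for the instance at hand.

### 1.1 Motivation and Prior Work

SDDiP [23] approximates the value functions of an MS-MILP from below by Lagrangian cuts. For binary states these cuts can be made tight, which gives finite convergence, but possibly only after an enumeration of the state space. Many cuts are available in each iteration, and the choice among them strongly affects progress.

Several selection criteria have been developed for Benders decomposition [5, 10, 13, 18]. Füllner, Sun and Rebennack [11] bring them to MS-MILPs. By normalizing the Lagrangian dual, they obtain deep, facet-defining and Pareto-optimal cuts, with the aim of speeding up SDDiP through cuts that need not be tight. These criteria describe one cut at a time. They do not relate the number of cuts generated to the number actually needed.

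One experiment in [11] points to a different approach. Following Chen and Luedtke [6], the multipliers are restricted to the span of a few Benders cut coefficients. This makes iterations cheaper, as intended, but it also yields better bounds *per iteration*. The restriction comes without a convergence guarantee for the multistage problem. Restricted dual spaces and single-cut variants are both named in [11] as topics for further research.

General complexity bounds for methods of this type are exponential in the state dimension $d$ [16, 21]. For an error of $\varepsilon LD$ per stage, with Lipschitz constant $L$ and diameter $D$, Zhang and Sun [21] need about $T(1+2/\varepsilon)^d$ iterations. Leclère [17] recently obtained bounds linear in $T$ for random sampling, again exponential in $d$. Dimension-free bounds exist for deterministic convex problems [3] and strongly convex stochastic problems [2], but they grow at least exponentially in $T$. Lagrangian dual decision rules [7] restrict the multipliers through basis functions chosen in advance. None of these results says that an instance for which few cuts suffice is handled with few cuts.

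We prove such a statement. To the best of our knowledge, it is the first guarantee for linear cuts in MS-MILPs that, at fixed relative accuracy per stage, is independent of the dimension and polynomial in both the horizon and the number of cuts needed.

Several of our tools are borrowed:

- The benchmark is defined by Bellman inequalities, as in approximate linear programming [8].
- Bounding multipliers amounts to penalizing violated copy constraints, as in [21].
- Summing one-step errors along a sampled path and charging them to a bounded potential follows [9, 17].
- We use online gradient steps [22], zonoid trimmed regions [15] and Maurey's sampling argument [20].
- We also use the perceptron bound [19], experts indexed by update times [4], and multiplicative weights [1].

### 1.2 Contribution

All results assume finite, stagewise independent uncertainty and states and copies in sets of Euclidean diameter at most $D$.

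1. We give a single-cut method that reaches the best bound attainable with $K$ cuts per node of slope norm at most $L$, up to an expected error $\varepsilon(T-1)LD$. It needs $T\varepsilon^{-O(1)}K^{O(1/\varepsilon^2)}$ iterations (Theorem 4.1). The states need not be binary, and the value functions need not be convex or continuous.

2. A simpler variant, close to the span restriction of [6], has the same guarantee with $T(K/\varepsilon)^{O(1/\varepsilon^4)}$ iterations. Its dual problems have only $O(K/\varepsilon^3)$ variables. The spanning vectors are violations of the copy constraints, and the forward pass follows the primal solution of the restricted dual.

3. We introduce a primal relaxation whose value is at least the best bound from $K$ such cuts. This value is reached, up to the same error, by $2K^{O(1/\varepsilon^2)}+1$ cuts per node (Theorem 4.4). This gives an approximate analogue of Geoffrion's theorem [12] for a budget of cuts.

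4. The order of the exponent is optimal for single-cut methods. It must grow with $1/\varepsilon$ for every method that sees the subproblems only through Lagrangian relaxations. Deterministic rules without memory admit no dimension-free guarantee, even for $K=1$ (Sect. 5).

These are complexity results with large constants, and we report no experiments. They concern lower bounds and first-stage decisions. They do not improve the known bounds on instances that require exponentially many cuts.

### 1.3 Structure

Sect. 2 defines the problem and the benchmark. Sect. 3 develops the framework, and Sect. 4 proves the main results. Sect. 5 states lower bounds on the effort, and Sect. 6 concludes. The proofs for Sect. 5 and for one corollary are in Appendix A.

## 2 Problem Formulation

We consider $T\ge2$ stages with a deterministic first stage. For $t\ge 2$, let $\mathcal N_t$ be the set of realizations of the data of stage $t$. We call them *nodes*, denote their probabilities by $p_n$, and let $\mathcal N$ be the disjoint union of the sets $\mathcal N_t$. The state space of stage $t$ is $X_t\subset\mathbb R^{d_t}$. As in SDDiP, a node $n\in\mathcal N_t$ has a copy $z\in Z_{t-1}\supseteq X_{t-1}$ of the incoming state.

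Local variables are projected out. Thus $W_n\subseteq Z_{t-1}\times X_t\times\mathbb R$ is the set of triples $(z,x,c)$ such that node $n$ has a feasible decision with copy $z$, outgoing state $x$ and cost $c$. The set $W_{\rm root}\subseteq X_1\times \mathbb R$ is defined likewise. With $\mathcal Q_{T+1}\equiv0$, the dynamic programming equations are

$$
Q_n(z)=\inf\{c+\mathcal Q_{t+1}(x):(z,x,c)\in W_n\},\qquad \mathcal Q_t=\sum_{n\in\mathcal N_t}p_nQ_n,
$$

and the optimal value is $v^*=\inf\{c+\mathcal Q_2(x):(x,c)\in W_{\rm root}\}$.

All norms without a subscript are Euclidean. We write $\mathbb B_L$ for the closed ball of radius $L$ about the origin, $h_C(r)=\max_{\pi\in C}\pi^\top r$, and $u^+=\max\{u,0\}$. The following assumption is in force throughout.

**Assumption 1.**

- (A1) The data are stagewise independent, and $|\mathcal N_t|\le N$ for all $t$.
- (A2) The sets $W_{\rm root}$ and $W_n$ are nonempty and compact.
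- (A3) The sets $Z_1,\dots,Z_{T-1}$ have diameter at most $D$, where $D>0$.

Let $\psi$ be a maximum of finitely many affine functions that approximates $\mathcal Q_{t+1}$. The Lagrangian relaxation of node $n\in\mathcal N_t$ is

$$
\mathcal L_n(\pi;\psi)=\min\{c+\psi(x)-\pi^\top z:(z,x,c)\in W_n\}. \tag{1}
$$

The associated *Lagrangian cut* $\ell(y)=\mathcal L_n(\pi;\psi)+\pi^\top y$ satisfies

$$
\ell(z)\le c+\psi(x)\qquad\text{for all }(z,x,c)\in W_n. \tag{2}
$$

For an MS-MILP, problem (1) is a single-node MILP. We count such solves, assume exact arithmetic, and break ties deterministically.

The benchmark is defined without reference to an algorithm.

**Definition 2.1.** A *$(K,L)$-cut system* is a family $g=(g_n)_{n\in\mathcal N}$ with two properties. Each $g_n$ is a maximum of at most $K$ affine functions with slopes in $\mathbb B_L$. Moreover, with $G_t=\sum_{n\in\mathcal N_t}p_ng_n$ and $G_{T+1}\equiv0$,

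$$
g_n(z)\le c+G_{t+1}(x)\qquad\text{for all } t\ge 2,\ n\in\mathcal N_t,\ (z,x,c)\in W_n. \tag{3}
$$

Its bound is $v(g)=\min\{c+G_2(x):(x,c)\in W_{\rm root}\}$. We let $v_{K,L}$ be the supremum of $v(g)$ over all $(K,L)$-cut systems.

Backward induction gives $g_n\le Q_n$, and so $v_{K,L}\le v^*$. The simplest cut system consists of the constants

$$
\mu_n=\min\{c:(z,x,c)\in W_n\}+\bar\mu_{t+1},\qquad \bar\mu_t=\sum_{n\in\mathcal N_t}p_n\mu_n,\qquad \bar\mu_{T+1}=0 .
$$

**Remark 2.2.** Start SDDiP from these constants and add any optimality cuts that satisfy (2) for the current approximation $\psi$. This includes Benders, strengthened Benders and Lagrangian cuts, and the deep and linear normalization (LN) cuts of [11]. Every approximation used for $\mathcal Q_{t+1}$ lies below the function $G_{t+1}$ formed from all cuts of the run. Hence these cuts, together with the constants, form a cut system. For a single-cut run, take the nodewise cuts before aggregation. Thus $v_{K,L}$ bounds what any choice of normalizations, core points and trial points can achieve within the budget $(K,L)$.

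## 3 A Framework with Restricted Dual Spaces

Fix $K\in\mathbb N$, $L>0$ and $\varepsilon\in(0,\frac12]$, and set

$$
\eta=\frac1{\lceil 11/\varepsilon\rceil},\qquad \kappa=\frac{\eta L}{D}.
$$

We confine the multipliers of each node to a convex set that can be covered by few small balls. Such a set supports only few substantially different cuts, so the bound settles quickly. If it settles well below $v_{K,L}$, the violations of the copy constraints indicate which slopes are missing.

### 3.1 A Primal Perspective on Cut Budgets

**Definition 3.1.** A *relaxed policy* $\mathcal P$ is a random experiment with finitely many outcomes of the following form.

1. A pair $(x_1,c_1)\in W_{\rm root}$ is drawn, possibly together with auxiliary information.
2. For $t=2,\dots,T$, a finitely supported distribution $\lambda_n$ on $W_n$ is specified for every $n\in\mathcal N_t$, depending on everything drawn so far. Then a node $n$ is drawn with probability $p_n$, and $(z_t,x_t,c_t)$ is drawn from $\lambda_n$.

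The *residual* of $n\in\mathcal N_t$, whether or not this node is drawn, is $r_n=x_{t-1}-\mathbb E_{\lambda_n}[z]$. We define

$$
\Phi(\mathcal P)=\mathbb E\sum_{t=1}^Tc_t+\sum_{n\in\mathcal N}p_n\max_{A\subset\mathbb B_L,\ 1\le|A|\le K}\mathbb E\,h_A(r_n),
\qquad w_{K,L}=\inf_{\mathcal P}\Phi(\mathcal P). \tag{4}
$$

By (A3), $\|r_n\|\le D$. A relaxed policy may violate the copy constraints, and it pays only for the part of the violation that $K$ fixed slopes can detect. Residuals that are spread over many directions are therefore cheap, even if they are long. For $K=1$ the penalty is $L\|\mathbb E r_n\|$. Then only means matter, and (4) is a penalized convexification in the sense of Geoffrion [12].

**Lemma 3.2.** *Every $(K,L)$-cut system $g$ and every relaxed policy $\mathcal P$ satisfy*
$$v(g)\le\mathbb E[c_1+G_2(x_1)]\le\Phi(\mathcal P).$$
*In particular, $v_{K,L}\le w_{K,L}$.*

*Proof.* The first inequality follows from the definition of $v(g)$. Let $A_n$ be the set of slopes of $g_n$. For $n\in\mathcal N_t$, let $\ell$ be a piece of $g_n$ that is active at $x_{t-1}$, and let $a$ be its slope. By (3),

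$$
g_n(x_{t-1})=\mathbb E_{\lambda_n}[\ell(z)]+a^\top r_n\le\mathbb E_{\lambda_n}[c+G_{t+1}(x)]+h_{A_n}(r_n).
$$

Weighting by $p_n$ and taking expectations gives

$$
\mathbb E\,G_t(x_{t-1})\le\mathbb E[c_t+G_{t+1}(x_t)]+\sum_{n\in\mathcal N_t}p_n\mathbb E\,h_{A_n}(r_n).
$$

Sum over $t=2,\dots,T$ and add $\mathbb Ec_1$. □

### 3.2 The Restricted Lagrangian Dual

For an incumbent $\hat x\in X_{t-1}$ and a nonempty compact convex set $C\subseteq\mathbb B_L$, the *restricted dual* of node $n\in\mathcal N_t$ is

$$
\max_{\pi\in C}\ \mathcal L_n(\pi;\psi)+\pi^\top\hat x .
$$

We need an approximate solution together with its primal counterpart.

**Lemma 3.3.** *With $4\eta^{-2}+1$ evaluations of (1), we can compute a Lagrangian cut $\ell$ with slope in $C$ and a finitely supported distribution $\lambda$ on $W_n$ such that, for $r=\hat x-\mathbb E_\lambda[z]$,*

$$
\ell(\hat x)\ge\mathbb E_\lambda[c+\psi(x)]+h_C(r)-\eta LD. \tag{5}
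$$

*Proof.* Let $s=4\eta^{-2}$ and $\pi^1\in C$. For $j=1,\dots,s$, let $(z^j,x^j,c^j)$ solve (1) at $\pi^j$. Put $u^j=\hat x-z^j$, and let $\pi^{j+1}$ be the projection of $\pi^j+\kappa u^j$ onto $C$. For every $\pi\in C$,

$$
\|\pi^{j+1}-\pi\|^2\le\|\pi^j-\pi\|^2-2\kappa(\pi-\pi^j)^\top u^j+\kappa^2D^2 .
$$

Summing over $j$ gives

$$
\frac1s\sum_j(\pi-\pi^j)^\top u^j\le\frac{2L^2}{\kappa s}+\frac{\kappa D^2}2=\eta LD .
$$

Let $\lambda$ be the empirical distribution of the $s$ triples, so that $r=\frac1s\sum_ju^j$. Let $\ell$ be the Lagrangian cut for the multiplier $\frac1s\sum_j\pi^j$. Since $\mathcal L_n(\cdot\,;\psi)$ is concave,

$$
\ell(\hat x)\ge\frac1s\sum_j\big(c^j+\psi(x^j)+(\pi^j)^\top u^j\big)\ge\mathbb E_\lambda[c+\psi(x)]+\pi^\top r-\eta LD .
$$

Maximizing over $\pi\in C$ proves (5). □

### 3.3 Passes with a Fixed Restriction

Fix sets $C_n$ as above for all $n\in\mathcal N$. We keep one approximation $\psi_t$ of $\mathcal Q_t$ per stage, starting from $\psi_t\equiv\bar\mu_t$, with $\psi_{T+1}\equiv0$. One iteration, called a *pass*, has three steps.

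1. Choose $(x_1,c_1)\in W_{\rm root}$ minimizing $c+\psi_2(x)$, and let $\underline v$ be the minimum.
2. For $t=2,\dots,T$, apply Lemma 3.3 to every $n\in\mathcal N_t$ with $\hat x=x_{t-1}$, $\psi=\psi_{t+1}$ and $C=C_n$. This yields $\ell_n$, $\lambda_n$ and $r_n$. Set $\bar\ell_t=\sum_{n\in\mathcal N_t}p_n\ell_n$. Draw $n$ with probability $p_n$, and then $(z_t,x_t,c_t)$ from $\lambda_n$.
3. Replace each $\psi_t$ by $\max\{\psi_t,\bar\ell_t\}$.

By (2) and induction, $\psi_t\le\mathcal Q_t$ at all times, so $\underline v\le v^*$. Unlike the forward pass of SDDiP, step 2 does not enforce the copy constraints. Given the initial approximations of a pass, steps 1 and 2 form a relaxed policy.

Let $\Delta_t=(\bar\ell_t(x_{t-1})-\psi_t(x_{t-1}))^+$ be the violation of the new cut before step 3.

**Lemma 3.4.** *Conditionally on everything that precedes a pass,*

$$
\mathbb E\Big[\sum_{t=1}^Tc_t+\sum_{n\in\mathcal N}p_nh_{C_n}(r_n)\Big]\le\underline v+\mathbb E\sum_{t=2}^T\Delta_t+\eta(T-1)LD .
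$$

*Proof.* We have $\psi_t(x_{t-1})+\Delta_t\ge\bar\ell_t(x_{t-1})$. Hence (5) implies

$$
\mathbb E[\psi_t(x_{t-1})+\Delta_t]\ge\mathbb E\Big[c_t+\psi_{t+1}(x_t)+\sum_{n\in\mathcal N_t}p_nh_{C_n}(r_n)\Big]-\eta LD .
$$

Sum over $t$ and use $\underline v=c_1+\psi_2(x_1)$. □

The usual analyses bound the total violation by covering the state space. We cover the admissible slopes instead.

**Lemma 3.5.** *Suppose that the Minkowski sum $\sum_{n\in\mathcal N_t}p_nC_n$ is covered by $P$ balls of radius $\eta L$, and let $I=PT/\eta$. Then, for every outcome, the sum of $\Delta_t$ over the first $I$ passes is at most $3\eta ILD$.*

*Proof.* First, all cuts $\bar\ell_t$, and hence $\psi_t$, are at most $\bar\mu_t+(T-t+1)LD$ on $X_{t-1}$. This bound holds for $\psi_{T+1}$. Suppose it holds for $\psi_{t+1}$, and let $(z,x,c)\in W_n$ have minimal cost. For $y\in X_{t-1}$, inequality (2) gives

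$$
\ell_n(y)\le\ell_n(z)+LD\le c+\psi_{t+1}(x)+LD\le\mu_n+(T-t+1)LD .
$$

Averaging over $n$ completes the induction.

Now fix $\bar x\in X_{t-1}$, and assign each pass to one ball containing the slope of its cut $\bar\ell_t$. Let $\ell^1,\ell^2,\dots$ be the cuts assigned to one ball, in order of creation. Put

$$
b_0=\bar\mu_t-LD,\qquad b_k=\ell^k(\bar x),\qquad B_k=\max\{b_0,\dots,b_k\}.
$$

Let $y$ be the incumbent at which $\ell^k$ is created. At that time $\psi_t\ge\bar\mu_t$, so $\ell^k(y)-\psi_t(y)\le b_k-b_0$. For $1\le j<k$ we also have $\psi_t\ge\ell^j$, and the two slopes differ by at most $2\eta L$. Thus $\ell^k(y)-\psi_t(y)\le b_k-b_j+2\eta LD$.

It follows that this pass has $\Delta_t\le B_k-B_{k-1}+2\eta LD$. By the first paragraph, the increments $B_k-B_{k-1}$ sum to at most $(T-t+2)LD\le TLD$. Summing over all balls gives at most $PTLD+2\eta ILD=3\eta ILD$. □

### 3.4 Selecting the Restriction

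We need convex sets whose covering numbers do not depend on the dimension. Take finitely many points $a_j$, probability weights $q_j$ and a number $k\ge1$. Their *trimmed region* [15] is

$$
R_k(q,a)=\Big\{\sum_j\omega_ja_j:\ 0\le\omega_j\le kq_j,\ \sum_j\omega_j=1\Big\}.
$$

**Lemma 3.6.** *For $n\in\mathcal N_t$, let $C_n$ be contained in a trimmed region with parameter $k$ and points of norm at most $\Lambda$. Then, for every integer $s\ge1$, the set $\sum_{n\in\mathcal N_t}p_nC_n$ is covered by at most $2k^s$ balls of radius $\Lambda\sqrt{8/s}$.*

*Proof.* Concatenate the families of points, multiplying the weights of node $n$ by $p_n$. The trimmed region $R=R_k(q,a)$ of the resulting family contains $\sum_np_nC_n$.

Let $\pi=\sum_j\omega_ja_j\in R$. Draw $s$ indices independently from $\omega$, and let $Y$ be the average of the corresponding points. Then $\mathbb E\|Y-\pi\|^2\le\Lambda^2/s$. By Markov's inequality, the event $\|Y-\pi\|\le\Lambda\sqrt{2/s}$ has probability at least $\frac12$. If the indices are drawn from $q$ instead, it has probability at least $\frac12k^{-s}$, because $q\ge\omega/k$.

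For points of $R$ at pairwise distances greater than $\Lambda\sqrt{8/s}$, these events are disjoint. There can therefore be at most $2k^s$ such points. A maximal set of them provides the centers of the cover. □

The restriction is revised in $M$ rounds, separately at each node. We drop the node index. In round $i$, a rule chooses $C^i\subseteq\mathbb B_L$ from $r^1,\dots,r^{i-1}$ and then receives a vector $r^i$ with $\|r^i\|\le D$.

**Span rule.** Set $M=K\eta^{-3}$ and

$$
C^i=\mathbb B_L\cap\Big\{\sum_{j<i}\beta_jr^j:\ \beta\ge0,\ \sum_{j<i}\beta_j\le\frac L{\eta D}\Big\}.
$$

This resembles the span restriction with an $\ell^1$-normalization of the coefficients in [6] and [11, Sect. 5.4], with residuals in place of Benders coefficients.

The second rule uses candidate slopes. Let $\mathcal S$ be the family of subsets of $\{1,\dots,M\}$ with at most $\eta^{-2}$ elements. For $S\in\mathcal S$, set $a^1_S=0$ and

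$$
a_S^{i+1}=\begin{cases}\operatorname{proj}_{\mathbb B_L}(a_S^i+\kappa r^i),&i\in S,\\ a_S^i,&i\notin S.\end{cases}
$$

**Weighted rule.** Let $M$ be the least positive integer with $M\ge K\eta^{-4}\ln(M+1)$, so that $M=O(K\eta^{-4}\ln(K/\eta))$. Let $q^1$ be uniform on $\mathcal S$, and use

$$
C^i=R_K(q^i,a^i).
$$

After receiving $r^i$, put $u_S^i=(a_S^i)^\top r^i/(LD)\in[-1,1]$. Linear programming duality gives

$$
\frac{h_{C^i}(r^i)}{LD}=\min_{\tau\in\mathbb R}\Big\{\tau+K\sum_{S\in\mathcal S}q_S^i(u_S^i-\tau)^+\Big\}. \tag{6}
$$

The objective is nonincreasing for $\tau\le-1$ and increasing for $\tau\ge1$, so there is a minimizer $\tau^i\in[-1,1]$. Set $e_S^i=(u_S^i-\tau^i)^+\in[0,2]$, and let $q_S^{i+1}$ be proportional to $q_S^i(1+\eta e_S^i)$.

Both rules satisfy the hypothesis of Lemma 3.5 in every round, with

$$
P=2M^{8/\eta^4}\quad\text{(span rule)},\qquad P=2K^{8/\eta^2}\quad\text{(weighted rule)}. \tag{7}
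$$

For the weighted rule, apply Lemma 3.6 with $k=K$, $\Lambda=L$ and $s=8/\eta^2$. For the span rule, $C^i$ lies in the convex hull of the at most $M$ points $0$ and $Lr^j/(\eta D)$, $j<i$. This hull is their trimmed region for uniform weights and $k=M$. The lemma then applies with $\Lambda=L/\eta$ and $s=8/\eta^4$.

Although these sets are small, they detect residuals almost as well as any $K$ slopes chosen in hindsight.

**Lemma 3.7.** *For either rule, every sequence $r^1,\dots,r^M$ with $\|r^i\|\le D$, every $m\le M$ and every $A\subset\mathbb B_L$ with $1\le|A|\le K$,*

$$
\sum_{i=1}^mh_A(r^i)\le\sum_{i=1}^mh_{C^i}(r^i)+5\eta MLD .
$$

*Proof.* For $a\in\mathbb B_L$, construct $S$ inductively by including $i$ exactly when $(a-a_S^i)^\top r^i>\eta LD$. Each inclusion gives

$$
\|a-a_S^{i+1}\|^2\le\|a-a_S^i\|^2-2\kappa\eta LD+\kappa^2D^2=\|a-a_S^i\|^2-\eta^2L^2 .
$$

The initial squared distance is at most $L^2$, so $S\in\mathcal S$.

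Let $S_1,\dots,S_K$ be the sets obtained for the elements of $A$, with repetitions if $|A|<K$. The difference $h_A(r^i)-\max_k(a^i_{S_k})^\top r^i$ is at most $\eta LD$ for $i\notin\bigcup_kS_k$, and it is always at most $2LD$. Therefore

$$
\sum_{i\le m}h_A(r^i)\le\sum_{i\le m}\max_k\,(a_{S_k}^i)^\top r^i+(\eta M+2K\eta^{-2})LD. \tag{8}
$$

*Span rule.* Projection onto $\mathbb B_L$ multiplies a vector by a factor in $(0,1]$. Hence $a_S^i$ is a nonnegative combination of earlier residuals with coefficient sum at most $\kappa\eta^{-2}=L/(\eta D)$. Thus $a_S^i\in C^i$. Since $2K\eta^{-2}=2\eta M$, the claim follows from (8).

*Weighted rule.* Write $\bar e^i=\sum_Sq_S^ie_S^i$. By the update formula, every $S\in\mathcal S$ satisfies

$$
\prod_{i\le m}(1+\eta\bar e^i)=\frac1{|\mathcal S|}\sum_{S'\in\mathcal S}\prod_{i\le m}(1+\eta e_{S'}^i)\ge\frac1{|\mathcal S|}\prod_{i\le m}(1+\eta e_S^i).
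$$

Take logarithms and use $y-y^2/2\le\ln(1+y)\le y$ for $y\ge0$. Since $e_S^i\le2$ and $\ln|\mathcal S|\le\eta^{-2}\ln(M+1)$, we obtain

$$
\sum_{i\le m}\bar e^i\ge(1-\eta)\sum_{i\le m}e_S^i-\eta^{-3}\ln(M+1).
$$

Add these inequalities for $S_1,\dots,S_K$, and note that

$$
(1-\eta)\sum_ke^i_{S_k}\ge\max_ke^i_{S_k}-2\eta\ge\max_ku^i_{S_k}-\tau^i-2\eta .
$$

By (6) and the choice of $M$,

$$
\sum_{i\le m}\frac{h_{C^i}(r^i)}{LD}=\sum_{i\le m}(\tau^i+K\bar e^i)\ge\sum_{i\le m}\max_ku^i_{S_k}-3\eta M .
$$

Finally, $2K\eta^{-2}\le2\eta^2M/\ln2\le\eta M$. Combining these bounds with (8) proves the claim. □

## 4 Convergence to the Best Attainable Bound

We now combine the passes with either rule.

> **Algorithm 1** (SDDiP with adaptively restricted dual spaces)
>
> Choose a rule. Take $M$ from that rule, $P$ from (7), and $I=PT/\eta$.
>
> For rounds $i=1,\dots,M$:
>
> 1. For each node $n$, obtain $C_n^i$ from the rule and the residuals $r_n^1,\dots,r_n^{i-1}$.
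> 2. Reset $\psi_t\equiv\bar\mu_t$ for all $t$.
> 3. Draw $J$ uniformly from $\{1,\dots,I\}$ and perform $J$ passes with the sets $C_n^i$.
> 4. From the last of these passes, record the bound $\underline v^i$, the root solution $(x_1^i,c_1^i)$ and all residuals $r_n^i$.
>
> Return $\mathrm{LB}=\max_i\underline v^i$.

### 4.1 Main Result

**Theorem 4.1.** *Let Assumption 1 hold, and let $K\in\mathbb N$, $L>0$ and $0<\varepsilon\le\frac12$. With either rule, Algorithm 1 always returns a valid bound $\mathrm{LB}\le v^*$, and*

$$
\mathbb E(v_{K,L}-\mathrm{LB})^+\le\mathbb E(w_{K,L}-\mathrm{LB})^+\le9\eta(T-1)LD\le\varepsilon(T-1)LD .
$$

*Each pass solves $O(NT/\varepsilon^2)$ single-node problems and adds one linear cut per stage. The number of passes is at most*

$$
T\varepsilon^{-O(1)}K^{O(1/\varepsilon^2)}\quad\text{(weighted rule)},\qquad T(K/\varepsilon)^{O(1/\varepsilon^4)}\quad\text{(span rule)}.
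$$

*All implied constants are absolute.*

For the proof, a superscript $i$ refers to the last pass of round $i$. Let $\mathcal H_i$ be the history up to the start of that pass, including the draw of $J$ in round $i$. It determines $\underline v^i$ and the sets $C_n^i$.

Let $\chi_1\ge\dots\ge\chi_M$ be $\{0,1\}$-valued random variables such that $\chi_i$ is determined by $\mathcal H_i$ and $\bar m=\mathbb E\sum_i\chi_i>0$. Define a relaxed policy $\mathcal P_\chi$ as follows. Draw a round $i$ and a history $H$ with probability $\chi_i(H)\Pr(\mathcal H_i=H)/\bar m$, and perform the pass that follows $H$.

**Lemma 4.2.** *We have*
$$\bar m\,\Phi(\mathcal P_\chi)\le\mathbb E\sum_i\chi_i\underline v^i+9\eta M(T-1)LD.$$

*Proof.* Let the sets $A_n$ attain the maxima in (4) for $\mathcal P_\chi$. By construction,

$$
\bar m\,\Phi(\mathcal P_\chi)=\mathbb E\sum_i\chi_i\Big[\sum_tc_t^i+\sum_{n\in\mathcal N}p_nh_{A_n}(r_n^i)\Big].
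$$

For each outcome, apply Lemma 3.7 at each node with $m=\sum_i\chi_i$. Since $\sum_{n\in\mathcal N}p_n=T-1$, we may replace $A_n$ by $C_n^i$ at an additive cost of $5\eta M(T-1)LD$. Then apply Lemma 3.4 conditionally on $\mathcal H_i$. As $\Delta_t^i\ge0$, this gives

$$
\bar m\,\Phi(\mathcal P_\chi)\le\mathbb E\sum_i\chi_i\underline v^i+\sum_{i=1}^M\sum_{t=2}^T\mathbb E\Delta_t^i+6\eta M(T-1)LD .
$$

Given the earlier rounds, the last pass of round $i$ has the same distribution as a uniformly chosen pass in a run of $I$ passes. Lemma 3.5 and (7) therefore give $\mathbb E\Delta_t^i\le3\eta LD$. □

*Proof of Theorem 4.1.* Validity was shown in Sect. 3.3, and the first inequality follows from Lemma 3.2.

Write $w=w_{K,L}$. Let $\chi_i=1$ if $\underline v^1,\dots,\underline v^i$ are all smaller than $w$, and $\chi_i=0$ otherwise. If $\bar m=0$, then $\mathrm{LB}\ge w$ almost surely. Otherwise $\Phi(\mathcal P_\chi)\ge w$, and Lemma 4.2 yields

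$$
\mathbb E\sum_i\chi_i(w-\underline v^i)\le9\eta M(T-1)LD .
$$

Every summand is nonnegative. If $\mathrm{LB}<w$, all $M$ summands are at least $w-\mathrm{LB}$. Hence the sum is always at least $M(w-\mathrm{LB})^+$, which proves the error bound.

There are at most $MI=MPT/\eta$ passes. The stated counts follow from (7), Lemma 3.3 and $1/\eta\le12/\varepsilon$. □

By Markov's inequality, the best of $k$ independent runs has error at most $2\varepsilon(T-1)LD$ with probability at least $1-2^{-k}$. If $K$ is unknown, we can run the algorithm for $K=1,2,4,\dots$ and keep the best bound.

Apart from the single-node problems, the work consists of vector updates and projections onto the sets $C_n^i$. For the span rule, a projection is a conic quadratic problem in $O(K/\varepsilon^3)$ variables. For the weighted rule, it is a convex quadratic program in $|\mathcal S|=(K/\varepsilon)^{O(1/\varepsilon^2)}$ variables. No step enumerates the state space or the scenario tree.

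### 4.2 Consequences

If the value functions themselves can be approximated by few cuts, the guarantee refers to the true optimum.

**Corollary 4.3.** *Suppose that for each $t\ge 2$ and $n\in\mathcal N_t$ there is a maximum $f_n$ of at most $K$ affine functions with slopes in $\mathbb B_L$ such that $f_n\le Q_n$ on $Z_{t-1}$ and $f_n\ge Q_n-\delta$ on $X_{t-1}$. Let $i$ be an independent, uniformly random round of Algorithm 1. Then both*

$$
v^*-\mathbb E\,\mathrm{LB}\qquad\text{and}\qquad\mathbb E[c_1^i+\mathcal Q_2(x_1^i)]-v^*
$$

*are at most $(T-1)(\delta+\varepsilon LD)$.*

*Proof.* Set $g_n=f_n-(T-t)\delta$ for $n\in\mathcal N_t$. Then $G_{t+1}\ge\mathcal Q_{t+1}-(T-t)\delta$ on $X_t$ for $t=1,\dots,T$. For $(z,x,c)\in W_n$, it follows that

$$
g_n(z)\le c+\mathcal Q_{t+1}(x)-(T-t)\delta\le c+G_{t+1}(x).
$$

So $g$ is a $(K,L)$-cut system with $v(g)\ge v^*-(T-1)\delta$, and Theorem 4.1 gives the first claim.

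Lemmas 3.2 and 4.2 with $\chi_i\equiv1$, together with $\underline v^i\le v^*$, give
$$\mathbb E[c_1^i+G_2(x_1^i)]\le v^*+\varepsilon(T-1)LD.$$
Since $\mathcal Q_2\le G_2+(T-1)\delta$ on $X_1$, the second claim follows. □

Next we prove an approximate converse to Lemma 3.2. Its cut budget is independent of the dimension, the horizon and the number of scenarios.

**Theorem 4.4.** *Let Assumption 1 hold, let $0<\varepsilon\le\frac12$, and put $K'=2K^{8\lceil11/\varepsilon\rceil^2}+1$. Then*

$$
v_{K,L}\le w_{K,L}\le v_{K',L}+\varepsilon(T-1)LD .
$$

*Proof.* Run Algorithm 1 with the weighted rule, so that $K'=P+1$. Take the approximations $\psi_t$ that produce LB. Each piece of $\psi_t$ is a weighted average of nodewise components, which are cuts $\ell_n$ or the constants $\mu_n$. All components satisfy (2) with $\psi=\psi_{t+1}$, because the approximations only increase within a round.

Fix $\bar x\in X_{t-1}$. Keep the constant piece of $\psi_t$. Among the pieces with slope in any one of the $P$ covering balls, keep one that is largest at $\bar x$. At most $K'$ pieces remain, and their maximum is at least $\psi_t-2\eta LD$ on $X_{t-1}$.

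For $n\in\mathcal N_t$, let $g_n$ be the maximum of the components of these pieces at node $n$, minus $2\eta(T-t)LD$. Then

$$
G_{t+1}\ge\psi_{t+1}-2\eta(T-t)LD\quad\text{on }X_t,\qquad t=1,\dots,T .
$$

Hence (3) holds and $v(g)\ge\mathrm{LB}-2\eta(T-1)LD$. Thus $\mathrm{LB}\le v_{K',L}+2\eta(T-1)LD$ for every outcome. Theorem 4.1 gives $\mathbb E\,\mathrm{LB}\ge w_{K,L}-9\eta(T-1)LD$, and $11\eta\le\varepsilon$. □

So whenever $K'$ cuts of slope norm at most $L$ cannot come close to a target bound, a cheap relaxed policy proves that $K$ such cuts cannot reach it. The following example shows how such a policy can be constructed.

Call an instance a *product of $m$ items* if its states, copies and feasible sets are Cartesian products over $m$ items and the costs add up. The items may share the random data, but no constraints. Let $v^{\rm conv}$ be the optimal value on the full scenario tree when $W_{\rm root}$ and all $W_n$ are replaced by their convex hulls.

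**Corollary 4.5.** *For a feasible product of items whose individual copy sets have diameter at most $D_0$,*

$$
v_{K,L}\le v^{\rm conv}+(T-1)LD_0\sqrt{(\ln K)/2}.
$$

See Appendix A.1 for the proof. For fixed $T$ and $D_0$, and for $L=O(\sqrt m)$, improving on $v^{\rm conv}$ by an amount of order $m$ thus takes $e^{\Omega(m)}$ cuts at some node, whichever normalization is used.

## 5 Lower Bounds on the Effort

All instances in this section have two stages, binary states and $Z_1=X_1$. The first result shows that the order of the exponent cannot be improved in Theorem 4.4, nor in Theorem 4.1 for single-cut methods.

**Proposition 5.1.** *Let $K\ge16$, $m\in\mathbb N$, $\varepsilon=(128m)^{-1/2}$ and $L=1$. There is an instance on which at least $K^{1/(512\varepsilon^2)}$ affine minorants of $\mathcal Q_2$ on $X_1$, of any slope, are needed to obtain the bound $v_{K,L}-\varepsilon LD$. There is also an instance with one scenario on which that many are needed to obtain $w_{K,L}-\varepsilon LD$.*

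With one scenario, single-cut and multi-cut methods coincide. Even then the degree of the polynomial must grow with the accuracy. An *oracle method* is a possibly randomized method that accesses the second stage only by evaluating (1) and receiving a minimizer. Its bound LB is obtained from the resulting cuts and $\theta\ge0$, where $\theta$ is the epigraph variable of the nonnegative second-stage cost.

**Proposition 5.2.** *Let $m$ be a sufficiently large power of $8$, let $b\in\mathbb N$, and put $K=(2m)^b$, $\varepsilon=1/(16\sqrt m)$ and $L=D=\sqrt{2mb}$. For every oracle method that makes at most*
$$\tfrac12K^{m^{1/3}/(16\ln(2m))}$$
*evaluations, there is an instance with one scenario on which $\mathbb E(v_{K,L}-\mathrm{LB})^+\ge2\varepsilon LD$.*

This exponent has order $\varepsilon^{-2/3}/\ln(1/\varepsilon)$.

Finally, call a cut selection rule *memoryless* if the valid cut that it returns is a function of the second-stage problem and the current incumbent $(x,\theta)$ alone. With fixed tie-breaking, this covers classical Lagrangian cuts and deep cuts in any fixed norm. It also covers the LN cuts of [11] with the core point heuristics `Mid`, `Eps`, `Relint` and `Conv`. It does not cover `In-Out` or the span restriction of [6].

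**Proposition 5.3.** *For every memoryless rule and every positive multiple $d$ of $8$, there is an instance with one scenario, $2d$ binary state variables and $L=D=\sqrt{2d}$ such that $v_{1,L}\ge LD/32$. On this instance, SDDiP started from $\theta\ge0$ with that rule has bound $0$ as long as fewer than $e^{d/1024}-1$ cuts have been added. The first-stage feasible set is an explicit list of fewer than $e^{d/1024}$ points.*

On the same instances, Algorithm 1 with $K=1$ and $\varepsilon=1/64$ reaches an expected bound of at least $LD/64$ in a number of passes that does not depend on $d$. Restricting the dual space can therefore improve the bound per iteration, and by an exponential margin in the number of iterations required. This agrees qualitatively with the observation in [11], although our restriction differs from the one tested there.

## 6 Conclusion

At fixed relative accuracy per stage, the choice of linear cuts with bounded slopes can be automated with polynomial overhead. Under Assumption 1, one single-cut method approximately matches all strategies with $K$ cuts per node. Its number of iterations is linear in the horizon and independent of the state dimension. The method controls the whole set of admissible slopes and learns this set from violations of the copy constraints.

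Three questions remain open. For multi-cut methods, the best exponent lies between $\varepsilon^{-2/3}$, up to a logarithm, and $\varepsilon^{-2}$. We have proved no guarantee for the policy that is greedy with respect to the computed cuts. Finally, the span rule is simple to implement, and its performance with far fewer rounds and passes than our analysis prescribes remains to be tested.

## A Proofs

We use Hoeffding's lemma: if $Y$ lies in an interval of length $l$, then $\mathbb Ee^{\tau(Y-\mathbb EY)}\le e^{\tau^2l^2/8}$. Consequently, a sum of independent variables with interval lengths $l_j$ exceeds its mean by $u>0$ with probability at most $\exp(-2u^2/\sum_jl_j^2)$. The counting arguments in A.2 and A.3 are in the spirit of the hiding sets of Kaibel and Weltge [14].

### A.1 Proof of Corollary 4.5

Take an optimal solution of the convexified problem. At each node of the scenario tree, write it as the mean of a finitely supported distribution under which the items are independent. Let a relaxed policy use these distributions according to the tree node reached.

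Given the tree node at stage $t-1$, each residual $r_n$, $n\in\mathcal N_t$, equals $x_{t-1}$ minus its conditional mean. It consists of independent centered blocks, each confined to a set of diameter $D_0$. Hence $\mathbb Ee^{\tau a^\top r_n}\le e^{\tau^2L^2D_0^2/8}$ for all $a\in\mathbb B_L$. For $|A|\le K$ and $\tau>0$, Jensen's inequality gives

$$
\mathbb E\,h_A(r_n)\le\frac1\tau\ln\sum_{a\in A}\mathbb Ee^{\tau a^\top r_n}\le\frac{\ln K}\tau+\frac{\tau L^2D_0^2}8 .
$$

The infimum over $\tau$ is $LD_0\sqrt{(\ln K)/2}$. The expected cost of the policy is $v^{\rm conv}$, so Lemma 3.2 proves the claim. □

### A.2 Proof of Proposition 5.1

Let $X_1$ consist of the binary $m\times K$ matrices with at most four ones per row. We may take $D=\sqrt{8m}$, so $\varepsilon LD=\frac14$. The root may choose, at cost zero, any of the $K^m$ matrices with exactly one 1 per row. There are $m$ equally likely scenarios with $Q_j(z)=\max_kz_{jk}$. These functions form a $(K,1)$-cut system, so $v_{K,1}=v^*=1$.

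Let $\ell$ be affine with $\ell\le\mathcal Q_2$ on $X_1$. Suppose that the set $F$ of root solutions with $\ell\ge\frac34$ is nonempty. Let $\bar x$ be its barycenter, and put

$$
\beta_j=\max_k\bar x_{jk},\qquad\alpha_j=\max\{\beta_j,\tfrac14\}.
$$

Row $j$ of $\bar x$, divided by $\alpha_j$, lies in the polytope $\{y\in[0,1]^K:\sum_ky_k\le4\}$, which has binary vertices. So that row is the mean of a random admissible row which is nonzero with probability at most $\alpha_j$. Drawing all rows in this way gives a random $z\in X_1$ with mean $\bar x$. Therefore

$$
\tfrac34\le\ell(\bar x)\le\mathbb E\,\mathcal Q_2(z)\le\frac1m\sum_j\alpha_j\le\frac1m\sum_j\beta_j+\tfrac14 .
$$

For a uniform element of $F$, the entropy of row $j$ is at most $\ln2+(1-\beta_j)\ln K$. By subadditivity of entropy, $|F|\le(2\sqrt K)^m$. To obtain the bound $\frac34$, all $K^m$ root solutions must be covered by such sets. This takes at least

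$$
(\sqrt K/2)^m\ge K^{m/4}=K^{1/(512\varepsilon^2)}
$$

cuts.

For the second claim, use one scenario with cost $\frac1m\sum_jQ_j(z)$. Let $A_j$ be the $K$ unit vectors of row $j$. Every relaxed policy satisfies $1=Q_j(x_1)\le\mathbb E_\lambda Q_j(z)+h_{A_j}(r)$. Averaging over $j$ and taking expectations shows $w_{K,1}\ge1$, and the same count applies. □

### A.3 An Auxiliary Lemma

For $z=(z',z'')\in\{0,1\}^d\times\{0,1\}^d$, put $y(z)=z'-z''$. Fix an integer $k=\rho d$ with $1\le k<d$. Call $z$ *sparse* if $\|y(z)\|_1\le k$, and *full* if $y(z)\in\{\pm1\}^d$.

**Lemma A.1.** *Let $\ell$ be affine and nonpositive at all sparse points. Let $x$ be a random full point such that the coordinates of $y(x)$ are independent, with means of absolute value at most $\beta<\rho$. Then*
$$\Pr(\ell(x)>0)\le e^{-(\rho-\beta)^2d/2}.$$

*Proof.* Write $\ell(z)=\alpha+\pi^\top y(z)+\nu^\top(z'+z''-\mathbf 1)$. Let $y\in\{0,\pm1\}^d$ have at most $k$ nonzero entries. Encode its zeros once by $(0,0)$ and once by $(1,1)$. Averaging $\ell$ over these two sparse points gives $\alpha+\pi^\top y\le0$. If $\omega$ is the $k$-th largest of the numbers $|\pi_j|$, it follows that

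$$
\alpha\le-k\omega-\sum_j(|\pi_j|-\omega)^+ .
$$

Let $\tilde\pi$ be $\pi$ with its entries clipped to $[-\omega,\omega]$. At full points,

$$
\ell(x)=\alpha+\pi^\top y(x)\le\tilde\pi^\top y(x)-k\omega .
$$

If $\omega=0$, this is never positive. Otherwise, $\tilde\pi^\top y(x)$ has mean at most $\beta\omega d$ and independent summands in intervals of length $2\omega$. Hoeffding's inequality gives the claim. □

### A.4 Proof of Proposition 5.2

Let $d=mb$, $\rho=m^{-1/3}$ and $X_1=\{0,1\}^{2d}$. The root may choose any full point at cost zero.

Take a Hadamard matrix of order $m$. Let $U$ consist of the $K=(2m)^b$ sign vectors in which each of the $b$ blocks of length $m$ is a row of this matrix or its negative. For a sign vector of length $m$, the squared inner products with the rows sum to $m^2$. Hence $\max_{u\in U}u^\top y\ge b\sqrt m$ for all $y\in\{\pm1\}^d$.

Let $Q^0$ equal $0$ at sparse points and $d$ elsewhere. For $\sigma\in\{\pm1\}^d$, define

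$$
g^\sigma(z)=\max_{u\in U}\sum_ju_j\sigma_jy_j(z)-\frac{b\sqrt m}2,\qquad Q^\sigma=\max\{Q^0,g^\sigma\}.
$$

For the instance with second-stage cost $Q^\sigma$, the function $g^\sigma$ is a $(K,L)$-cut system. Thus $v_{K,L}\ge b\sqrt m/2=4\varepsilon LD$.

Let $\sigma$ be uniform. At points that are not sparse, $Q^\sigma=Q^0$. At a fixed sparse point $z$, Hoeffding's inequality with $k=bm^{2/3}$ and a union bound give

$$
\Pr\big(Q^\sigma(z)\ne Q^0(z)\big)\le Ke^{-bm^{1/3}/8}\le e^{-bm^{1/3}/16},
$$

provided that $m^{1/3}\ge16\ln(2m)$.

Let the oracle return the first minimizer in a fixed order of $X_1$. Fix the random choices of the method and run it on $Q^0$. It makes at most $\frac12e^{bm^{1/3}/16}$ evaluations. With probability at least $\frac12$ over $\sigma$, the functions $Q^\sigma$ and $Q^0$ agree at all returned points. Since $Q^\sigma\ge Q^0$, these points then remain the first minimizers, and the run on $Q^\sigma$ is identical.

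In that event, all cuts are valid for $Q^0$. By Lemma A.1 with $\beta=0$, each is positive on at most a fraction $e^{-bm^{1/3}/2}$ of the full points. At some full point no cut is positive, so $\mathrm{LB}=0$. Averaging over the random choices of the method, there is a fixed $\sigma$ for which $\mathrm{LB}=0$ with probability at least $\frac12$. □

### A.5 Proof of Proposition 5.3

Let $X_1=\{0,1\}^{2d}$, $\rho=\frac18$ and $Q(z)=(\|y(z)\|_1-d/8)^+$. Let $\ell_x$ be the cut that the rule returns for the incumbent $(x,0)$. Put $J=\lceil e^{d/1024}\rceil-1$.

Draw $a\in\{\pm1\}^d$ uniformly. Given $a$, draw full points $x^1,\dots,x^J$ such that all coordinates of all vectors $y(x^j)$ are independent and $\mathbb E[y(x^j)\mid a]=a/4$.

For $i\ne j$, given $x^i$ alone, the coordinates of $y(x^j)$ are independent with means $\pm\frac1{16}$. Lemma A.1 gives $\Pr(\ell_{x^i}(x^j)>0)\le e^{-d/512}$. Hoeffding's inequality gives $\Pr(a^\top y(x^j)<3d/16)\le e^{-d/512}$. There are $J^2<e^{d/512}$ events of these two types, so we can fix an outcome in which none occurs.

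Let the root choose among $x^1,\dots,x^J$ at cost zero. The cut $a^\top y(z)-d/8$ is valid for $Q$ and has slope norm $\sqrt{2d}$. It gives a bound of at least $d/16=LD/32$.

Now run SDDiP with the given rule. We argue by induction on the number of cuts. Suppose that fewer than $J$ cuts have been added, each at an incumbent $(x^i,0)$. Some index $j$ has not been used, and all these cuts are nonpositive at $x^j$. The bound is therefore still $0$, and the next incumbent again has $\theta=0$. □
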